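# Reducing the subspace dimension for Grassmannian kernels with barely oversampled projections

Claude

*Autonomous unpublished manuscript*

## Abstract

The Binet–Cauchy kernel and the periodic kernel of Delogne and Jacques (2026) compare two $k$-dimensional subspaces of $\mathbb R^n$ through their non-zero principal angles, with no other reference to $k$ or $n$. We ask whether both dimensions can therefore be removed from the data. Known guarantees for random projections reduce $n$, but they keep $k$ and need a target dimension proportional to it.

We construct a data-independent random map that sends $N$ subspaces of any common dimension to $j$-dimensional subspaces of $\mathbb R^{2j}$, with $j=O(\delta^{-2}\log N)$. It preserves the dominant principal angles of every pair. Up to an error $\delta$, it also preserves the Binet–Cauchy kernel and the periodic kernel at all frequencies $\omega\geq\sqrt\delta$. Both target dimensions are optimal up to constants, even among data-dependent maps. The construction rests on the fact that a Gaussian projection onto only $k+j$ coordinates retains the dominant angles, although it may be very far from an isometry on the subspaces. We also solve the extreme case $j=0$, where one bit of orientation survives. It yields binary features whose kernel has an exact expression, for every $k$, in terms of the two kernels above.

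## 1 Introduction

Image sets and other collections of related signals are often summarised by the subspace they span. A dataset is then a finite subset of the Grassmannian $\mathcal G(k,n)$, and learning can proceed through a kernel built from the principal angles $\theta_1,\dots,\theta_k$ of each pair (Wolf and Shashua, 2003; Hamm and Lee, 2008). Storing a subspace takes $nk$ numbers, and comparing two takes $O(nk^2)$ operations.

To lower these costs, Delogne and Jacques (2026) probe the projector $P$ of a subspace with rank-one measurements $a^\top Pb$, followed by a sign or a complex exponential. The exponential leads to a new *periodic kernel* $\kappa^\circ_\omega$, which has the same product form as the Binet–Cauchy kernel:

$$
\kappa^\circ_\omega=\prod_i(1+\omega^2\sin^2\theta_i)^{-1},\qquad \kappa^{\rm BC}=\prod_i(1-\sin^2\theta_i).\tag{1}
$$

A zero angle contributes a factor one, so these kernels have the same meaning on every Grassmannian. This suggests a question. *Can a dataset of high-dimensional subspaces be replaced by low-dimensional subspaces with nearly the same kernels?*

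The existing extensions of the Johnson–Lindenstrauss lemma to subspaces leave $k$ unchanged. They preserve principal angles by projecting onto $O(\delta^{-2}\max(k,\log N))$ coordinates (Jiao et al., 2019), and a linear map cannot go below $k$ coordinates without collapsing the subspaces.

**Main contributions.** We answer the question positively. Let $s_1\geq s_2\geq\cdots$ be the squared sines of the principal angles of a pair. We build a random map $\Psi_j:\mathcal G(k,n)\to\mathcal G(j,2j)$ such that, if $j\geq Cr/\delta^2$, the squared sines $\hat s_i$ of the image pair satisfy

$$
|\hat s_i-s_i|\leq\delta\Big(s_i+\frac1r\sum_{l>r}s_l\Big)\quad\text{for all }i,
$$

with probability at least $1-Ce^{-r}$. We also determine how the projection distance is transformed. It follows that $j=O(\delta^{-2}\log N)$ suffices to preserve both kernels in (1) on $N$ subspaces. Conversely, any map that preserves them may need both the dimension and the codimension of its outputs to be of this order.

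The map projects onto $k+j$ Gaussian coordinates, takes the orthogonal complement, and repeats these two operations once. The main work is to show that the oversampling $j$ need not grow with $k$. When $j\ll k$, the two projected subspaces share at least $k-j$ dimensions, so arguments based on approximate isometry are unavailable.

For $j=0$, the projection retains only an orientation. This gives the binary feature $\operatorname{sign}\det(A^\top PB)$, with Gaussian $A,B\in\mathbb R^{n\times k}$, which for lines is the binary feature of Delogne and Jacques. We show that its kernel is

$$
\kappa^{\rm or}=\kappa^{\rm BC}\Big(\frac2\pi\int_0^\infty\frac{\sqrt{\kappa^\circ_\omega}}{1+\omega^2}\,d\omega\Big)^2 .
$$

Sec. 2 collects the geometric and probabilistic tools. Sec. 3 presents the embedding and its optimality, and Sec. 4 treats the binary case. Costs are compared in Sec. 5 and earlier work is discussed in Sec. 6. The two longer proofs are in the appendices.

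**Notations and conventions.** The symbols $C,c$ denote positive absolute constants that may change between occurrences, and the constants in $O(\cdot)$ are absolute too. A *Gaussian* vector or matrix has independent $\mathcal N(0,1)$ entries. A subspace $\mathcal P$ has orthogonal projector $P$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\xi\|_{L^r}=(\mathbb E|\xi|^r)^{1/r}$. The eigenvalues $\lambda_i(A)$ of a symmetric matrix are listed in decreasing order, and $\preceq$ is the semidefinite order. Finally, $a=(1\pm\delta)b$ means $|a-b|\leq\delta b$.

## 2 Background and preliminaries

### 2.1 Principal angles

Let $\mathcal P,\mathcal Q\in\mathcal G(k,n)$ have principal angles $\theta_1\geq\dots\geq\theta_k$. We set $s_i=\sin^2\theta_i$, extend this sequence by zeros, and define

$$
D=\sum_i s_i=\tfrac12\|P-Q\|_F^2,\qquad \tau_r=\frac1r\sum_{i>r}s_i .
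$$

Thus $D$ is the squared projection distance. Up to zeros, the $s_i$ are the eigenvalues of $(I-P)Q(I-P)$, and the eigenvalues of $P-Q$ are $\pm\sqrt{s_i}$. In particular, *the pairs $(\mathcal P,\mathcal Q)$ and $(\mathcal P^\perp,\mathcal Q^\perp)$ have the same sequence $(s_i)$.*

Put $\Theta=\operatorname{diag}(\theta_i)$, $S=\sin\Theta$ and $\Sigma=S^2$. The two subspaces have orthonormal *principal bases* $U$ and $V=U\cos\Theta+U'S$. The columns of $U'$ that correspond to non-zero angles are orthonormal and orthogonal to $\mathcal P$.

### 2.2 Gaussian images of two subspaces

Let $G$ be a Gaussian $(k+j)\times n$ matrix, with $j\geq0$. For principal bases, $(GU,GV)$ has the law of $(X,Y)$, where

$$
Y=X\cos\Theta+ZS
$$

and $X,Z$ are independent Gaussian $(k+j)\times k$ matrices. The matrix $Y$ is itself Gaussian.

Let $R=(X^\top X)^{1/2}$. There is an orthogonal matrix $O$, depending only on $X$, such that

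$$
OX=\begin{pmatrix}R\\0\end{pmatrix},\quad OZ=\begin{pmatrix}Z_1\\H\end{pmatrix},\quad OY=\begin{pmatrix}Y_1\\HS\end{pmatrix},\quad Y_1=R\cos\Theta+Z_1S.\tag{2}
$$

By rotational invariance, $Z_1\in\mathbb R^{k\times k}$ and $H\in\mathbb R^{j\times k}$ are Gaussian, and $X,Z_1,H$ are independent. The matrix $Y_1$ is almost surely invertible, since its determinant is a polynomial in $Z_1$ that does not vanish at $Z_1=R$.

We also use the classical fact that, for a fixed unit vector $x$,

$$
\big(x^\top(X^\top X)^{-1}x\big)^{-1}\sim\chi^2_{j+1}.\tag{3}
$$

For a coordinate vector $x$, the left side is the squared distance from one column of $X$ to the span of the others. This law does not depend on $k$.

## 3 Reducing both dimensions of $\mathcal G(k,n)$

### 3.1 Projections with small oversampling

We first describe the effect of one projection. Primes refer to the pair $(G\mathcal P,G\mathcal Q)$.

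**Proposition 1 (One projection).** *Let $0<\delta\leq1/2$, let $r\geq2$ be an integer, and let $j\geq Cr/\delta^2$. For any $\mathcal P,\mathcal Q\in\mathcal G(k,n)$, with probability at least $1-Ce^{-r}$,*

$$
|s_i'-s_i|\leq\delta(s_i+\tau_r)\ \text{ for all }i,\qquad D'=(1\pm\delta)\frac{D}{1+D/j},\qquad \tau_r'\leq8\tau_r .
$$

The proof is in App. A. If $r\geq k$, then $\tau_r=0$, and we recover the known relative accuracy for every squared sine. The new regime is $r<k$. Some additive term is unavoidable there, because $s_i'=0$ for $i>j$.

The second estimate shows what becomes of the many small angles that cannot be kept individually. As long as $D\ll j$, their total contribution to $D$ is carried by the angles that remain.

### 3.2 An embedding into $\mathcal G(j,2j)$

After one projection, the subspaces have codimension $j$. Taking complements turns this into dimension $j$ and changes no non-zero angle. With independent Gaussian matrices $G_1\in\mathbb R^{(k+j)\times n}$ and $G_2\in\mathbb R^{2j\times(k+j)}$, we therefore define

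$$
\Psi_j(\mathcal P)=\big(G_2\,(G_1\mathcal P)^\perp\big)^\perp .
$$

For each $\mathcal P$, this belongs to $\mathcal G(j,2j)$ almost surely. Hats refer to the pair $(\Psi_j(\mathcal P),\Psi_j(\mathcal Q))$.

**Theorem 2 (Reduction of both dimensions).** *Let $0<\delta\leq1/2$, let $r\geq2$ be an integer, and let $j\geq Cr/\delta^2$. For any $\mathcal P,\mathcal Q\in\mathcal G(k,n)$, with probability at least $1-Ce^{-r}$,*

$$
|\hat s_i-s_i|\leq\delta(s_i+\tau_r)\ \text{ for all }i,\qquad \hat D=(1\pm\delta)\frac{D}{1+2D/j}.\tag{4}
$$

*Proof.* Apply Prop. 1 with accuracy $\delta'=\delta/10$ to $G_1$, and then, conditionally on $G_1$, to $G_2$. This gives

$$
|\hat s_i-s_i|\leq\delta'(s_i'+\tau_r')+\delta'(s_i+\tau_r)\leq10\delta'(s_i+\tau_r).
$$

The function $h(x)=x/(1+x/j)$ is increasing and $h(x)/x$ is decreasing, so $h$ does not amplify relative errors. Since $h(h(D))=D/(1+2D/j)$, the second estimate follows. ∎

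### 3.3 Kernel approximations

The estimates (4) control both kernels in (1), with no loss at high frequencies.

**Proposition 3 (Approximation error for $\kappa^{\rm BC}$ and $\kappa^\circ_\omega$).** *Let $0<\delta\leq1/2$, $N\geq2$ and $j\geq C\delta^{-2}\log N$. Given $N$ subspaces in $\mathcal G(k,n)$, with probability at least $1-1/N$, every pair satisfies*

$$
|\hat\kappa^{\rm BC}-\kappa^{\rm BC}|\leq\delta,\qquad |\hat\kappa^\circ_\omega-\kappa^\circ_\omega|\leq\frac\delta2+\frac{C'}{\omega^2j}\quad\text{for all }\omega>0,
$$

*where $C'$ is absolute. In particular, the second error is at most $\delta$ for all $\omega\geq\sqrt\delta$.*

*Proof.* Take $r=\lceil C\log N\rceil$ in Thm. 2 and use a union bound over the pairs. It suffices to deduce from (4) the two bounds with $C\delta$ in place of $\delta$, and then rescale $\delta$. Note that $1/j\leq\delta$, and put $z=\omega^2$.

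If $D\geq j$, then $\hat D\geq j/6$. Both Binet–Cauchy values are then at most $e^{-j/6}$ and both periodic values are at most $6/(zj)$, which is enough.

If $D<j$, then (4) gives

$$
\hat D\geq D/6,\qquad |\hat D-D|\leq\delta D+2D^2/j,\qquad \max_i|\hat s_i-s_i|\leq\delta D .
$$

We differentiate along $u_i=(1-t)s_i+t\hat s_i$, $t\in[0,1]$. The sum $D_u=\sum_iu_i$ is at least $D/6$.

For the Binet–Cauchy kernel, let $p_i=\prod_{l\neq i}(1-u_l)$. Then $p_i\leq e^{1-D_u}$ and $p_i=\prod_l(1-u_l)+u_ip_i$. Hence

$$
\Big|\frac{d}{dt}\prod_i(1-u_i)\Big|\leq e^{1-D_u}\big(|\hat D-D|+\delta DD_u\big)\leq C\delta .
$$

For the periodic kernel, let $x_i=zu_i$, $L=\prod_i(1+x_i)$, $\sigma_1=\sum_ix_i$ and $\sigma_2=\sum_{i<l}x_ix_l$. We have

$$
\frac{d}{dt}\frac1L=-\frac zL\Big(\hat D-D-\sum_i(\hat s_i-s_i)\frac{x_i}{1+x_i}\Big).
$$

Moreover, $zD\leq6\sigma_1$, $L\geq1+\sigma_1+\sigma_2$, and

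$$
\sigma_1^2\leq z\sigma_1+2\sigma_2,\qquad \sigma_1\sum_i\frac{x_i}{1+x_i}\leq\sum_i\big(x_i+(\sigma_1-x_i)x_i\big)=\sigma_1+2\sigma_2 .
$$

The derivative is therefore at most $C\delta+72(z+2)/(zj)$ in absolute value. ∎

A restriction on low frequencies is necessary. On $j$-dimensional subspaces one always has $\kappa^\circ_\omega\geq e^{-\omega^2j}$, whereas the kernel of two orthogonal $k$-dimensional subspaces tends to zero as $k$ grows.

### 3.4 Optimality

Neither target dimension can be reduced, even by a map that is chosen after seeing the data and has to preserve only one frequency.

**Proposition 4 (Lower bound on both dimensions).** *There are $c,\delta_0>0$ with the following property. If $N^{-0.49}\leq\delta\leq\delta_0$, there is a set of $2N+6$ subspaces in $\mathcal G(N+3,2N+6)$ such that any map from this set to $\mathcal G(k',n')$ that changes $\kappa^{\rm BC}$ and $\kappa^\circ_1$ by at most $\delta$ on every pair satisfies*

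$$
\min(k',\,n'-k')\geq c\,\delta^{-2}\log N .
$$

The proof is in App. B.

## 4 Binary features without oversampling

For $j=0$, the image $G\mathcal P$ is all of $\mathbb R^k$, but the orientation of $GU$ still carries information. To measure it, we compute the effect of Gaussian noise on the sign of a determinant.

**Lemma 5 (Sign of a perturbed determinant).** *Let $M\in\mathbb R^{k\times k}$ be invertible, and let $Z\in\mathbb R^{k\times k}$ and $g\in\mathbb R^k$ be Gaussian. Then*

$$
\mathbb E\operatorname{sign}\det(M+Z)=\operatorname{sign}(\det M)\;\mathbb P(\|M^{-1}g\|\leq1).
$$

*Proof.* Let $\varphi$ be the density of $g$. Fix $x\neq0$, and put $t=\|x\|$, $u=x/t$ and $y=x/\sqrt{1+t^2}$. Write $Z=gu^\top+Z'$ with $g=Zu$. The rows of $Z'$ are centred, independent, and independent of $g$. Since the determinant is linear in each row,

$$
\mathbb E[\det(M+Z)\mid g]=\det(M+gu^\top)=\det M\,(1+u^\top M^{-1}g).
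$$

Completing the square gives $\mathbb E\varphi(Mx+tg)=(1+t^2)^{-k/2}\varphi(My)$. It also shows that, under the weight $\varphi(Mx+tg)$, the mean of $g$ is $-tMx/(1+t^2)$. Consequently,

$$
\mathbb E\big[\det(M+Z)\,\varphi((M+Z)x)\big]=\det M\,(1+t^2)^{-k/2-1}\varphi(My).
$$

The map $x\mapsto y$ sends $\mathbb R^k$ onto the open unit ball, with Jacobian $(1+t^2)^{-k/2-1}$. Integrate over $\|x\|\leq T$ and let $T\to\infty$. On the left, the integral inside the expectation is bounded by one in absolute value and tends to $\operatorname{sign}\det(M+Z)$. On the right, we obtain $\det M\int_{\|y\|<1}\varphi(My)\,dy$, which is the claimed value. ∎

**Proposition 6 (Orientation under projection).** *Let $U,V$ be orthonormal bases of $\mathcal P,\mathcal Q$, and let $G$ be Gaussian of size $(k+j)\times n$, with $j\geq0$. Then*

$$
\mathbb E\operatorname{sign}\det(U^\top G^\top GV)=\operatorname{sign}\det(U^\top V)\;\mathbb P\Big(\sum_{i=1}^kg_i^2\tan^2\theta_i\leq\chi^2_{j+1}\Big),
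$$

*where $g$ is Gaussian and independent of $\chi^2_{j+1}$. Both sides vanish if an angle equals $\pi/2$.*

*Proof.* A change of orthonormal bases multiplies both sides by the same sign, so we may use principal bases. If an angle equals $\pi/2$, one column of $Y$ is symmetric and independent of $X$ and of the other columns, and the expectation is zero.

Suppose that all angles lie in $(0,\pi/2)$. By (2), $X^\top Y=RY_1$, whose determinant has the sign of $\det(R\cot\Theta+Z_1)$. Conditionally on $X$, Lem. 5 applies, and the expectation equals $\mathbb P(\|\tan\Theta\,R^{-1}g\|\leq1)$. The vector $R^{-1}g$ is rotationally invariant. By (3), its squared norm has the law of $\|g\|^2/\chi^2_{j+1}$. It thus has the law of $g/\chi_{j+1}$, which proves the formula. Zero angles follow by dominated convergence. ∎

Multiplying two orientations removes the dependence on the basis. Given independent Gaussian $A_l,B_l\in\mathbb R^{n\times k}$, we define

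$$
\psi^{\rm or}(\mathcal P)=\big(\operatorname{sign}\det(A_l^\top PB_l)\big)_{l=1}^m,\qquad \kappa^{\rm or}(\mathcal P,\mathcal Q)=\tfrac1m\,\mathbb E\langle\psi^{\rm or}(\mathcal P),\psi^{\rm or}(\mathcal Q)\rangle .
$$

Each bit is the sign of $\det(A_l^\top U)\det(B_l^\top U)$. It can be computed from any basis $U$ of $\mathcal P$, orthonormal or not.

**Proposition 7 (Expression of $\kappa^{\rm or}$).** *The kernel $\kappa^{\rm or}$ is positive semidefinite. It equals $\rho^2$, where, with $b=\sqrt{\kappa^{\rm BC}}$ and independent standard normal $g_0,\dots,g_k$,*

$$
\rho=\mathbb P\Big(\sum_{i=1}^kg_i^2\tan^2\theta_i\leq g_0^2\Big)=\frac{2b}\pi\int_0^\infty\frac{\sqrt{\kappa^\circ_\omega}}{1+\omega^2}\,d\omega .\tag{5}
$$

*Moreover, $\operatorname{erfc}\sqrt{\log(1/b)}\leq\rho\leq\frac2\pi\arcsin b$. These are the best bounds that depend on $b$ alone.*

*Proof.* An expectation of Gram matrices is positive semidefinite. Since $A_l$ and $B_l$ are independent, Prop. 6 with $j=0$ gives $\kappa^{\rm or}=\rho^2$ with the first expression for $\rho$. The case $b=0$ is clear, so assume $b>0$.

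Craig's formula (1991) states that, for $x\geq0$,

$$
\mathbb P(|g_0|\geq x)=\frac2\pi\int_0^\infty\frac{e^{-(1+\omega^2)x^2/2}}{1+\omega^2}\,d\omega .
$$

Insert $x^2=\sum_ig_i^2\tan^2\theta_i$ and average. The exponential becomes $\prod_i(1+(1+\omega^2)\tan^2\theta_i)^{-1/2}=b\sqrt{\kappa^\circ_\omega}$, which proves (5).

Next, $1-b^2\leq D\leq-\log b^2$ gives

$$
1+\omega^2(1-b^2)\leq\prod_i(1+\omega^2s_i)\leq b^{-2\omega^2}.
$$

The left side is the value for one non-zero angle $\theta=\arccos b$, for which $\rho=1-2\theta/\pi$. The right side yields the lower bound on $\rho$ through Craig's formula. It is approached by $k$ equal angles when $k\to\infty$ with $b$ fixed. ∎

For $k=1$ we recover the kernel $(1-2\theta/\pi)^2$ of Delogne and Jacques (2026). For $k>1$, the kernel $\kappa^{\rm or}$ differs from their binary kernel. It vanishes exactly when $\kappa^{\rm BC}$ does, and it too depends only on the non-zero angles. A standard argument makes the approximation uniform.

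**Proposition 8 (Uniform approximation error for $\kappa^{\rm or}$).** *If $m\geq C\delta^{-2}nk\log(2k)$, then, with probability at least $1-e^{-c\delta^2m}$,*

$$
\sup_{\mathcal P,\mathcal Q\in\mathcal G(k,n)}\Big|\tfrac1m\langle\psi^{\rm or}(\mathcal P),\psi^{\rm or}(\mathcal Q)\rangle-\kappa^{\rm or}(\mathcal P,\mathcal Q)\Big|\leq\delta .
$$

*Proof.* For fixed $(A,B)$, the product of the two bits is determined by the signs of two polynomials of degree $2k$ in the $2nk$ entries of $(U,V)$. A class defined by a bounded number of polynomial inequalities of degree $d$ in $\ell$ real parameters has VC dimension $O(\ell\log 2d)$ (Goldberg and Jerrum, 1995). The expected supremum is thus at most $C\sqrt{nk\log(2k)/m}$ (Vershynin, 2018, Thm. 8.3.23). Changing one pair $(A_l,B_l)$ moves the supremum by at most $2/m$, and McDiarmid's inequality concludes. ∎

## 5 Computational and memory complexity analysis

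Computing $\Psi_j(\mathcal P)$ from a basis takes two matrix products and two QR factorisations, hence $O(nk(k+j)+(k+j)^3)$ operations. This is paid once per subspace. All later comparisons have a cost independent of $k$ and $n$, as shown in Tab. 1.

| Representation | Memory per subspace | Angles or $\kappa^{\rm BC}$ of one pair |
|---|---|---|
| Original bases | $O(nk)$ | $O(nk^2)$ |
| Projection of Jiao et al. (2019) | $O(\delta^{-2}k(k+\log N))$ | $O(\delta^{-2}k^2(k+\log N))$ |
| $\Psi_j$ | $O(\delta^{-4}\log^2N)$ | $O(\delta^{-6}\log^3N)$ |

*Table 1: Costs after embedding $N$ subspaces. In the last row, the angles are accurate in the sense of (4).*

The gain concerns $k\gg\delta^{-2}\log N$. If only the periodic kernel at one frequency is wanted, the features of Delogne and Jacques are shorter, with $O(\delta^{-2}\log N)$ entries on a finite dataset. The map $\Psi_j$ also supplies the dominant angles and the Binet–Cauchy kernel. Its outputs are subspaces, so existing Grassmannian algorithms accept them as input.

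An orientation bit costs $O(nk^2)$ operations, which is $k$ times the cost of a rank-one measurement.

## 6 Related works

Random projections of finite sets of subspaces were studied for volumes by Shi et al. (2013), for the projection distance by Li and Gu (2018) and Li et al. (2018), and for all principal angles by Jiao et al. (2019). The last result covers general Johnson–Lindenstrauss matrices and gives relative accuracy for the angles themselves. Ours is restricted to Gaussian matrices and concerns the squared sines. For the dominant angles and the kernels (1), it lowers the target dimension of one projection from $O(\delta^{-2}\max(k,\log N))$ to $k+O(\delta^{-2}\log N)$. This additive form is what allows $k$ to be removed.

Additive oversampling, analysed through inverse Wishart matrices, is familiar from randomised range finding (Halko et al., 2011). Errors measured by a spectral tail appear in the sketching of a single matrix (Andoni and Nguyen, 2013; Cohen et al., 2016), and Lem. 9 below adapts the block argument of Cohen et al. The additional difficulty here is that the sketch is followed by an ill-conditioned orthonormalisation that depends on the sketch.

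The cosines of the projected angles are the sample canonical correlations of two $k$-variate Gaussian vectors observed $k+j$ times. Their high-dimensional theory, as in Wachter (1980) and Bao et al. (2019), takes the excess of the sample size over each dimension to be proportional to that dimension. Prop. 1 allows a bounded excess and arbitrary population correlations.

Our lower bound reduces to the optimality of Euclidean dimension reduction (Larsen and Nelson, 2017; Alon and Klartag, 2017). The reduction is a stable version of the classical fact that pairwise adjacent subspaces share a hyperplane or lie in a common space of one more dimension (Chow, 1949).

For $k=1$, (5) is Sheppard's formula (1899). For equal angles, $\rho$ measures the parity of the number of real generalised eigenvalues of two Gaussian matrices in an interval. That point process was described by Forrester and Mays (2012), and related determinant signs were studied in large dimension by Tribe and Zaboronski (2014). The proof of Lem. 5 is a signed Kac–Rice computation. We do not know of an earlier formula for arbitrary principal angles.

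## 7 Conclusion

For the Binet–Cauchy kernel, and for the periodic kernel away from very low frequencies, any $N$ subspaces can be modelled to accuracy $\delta$ in $\mathcal G(j,2j)$ with $j=O(\delta^{-2}\log N)$. Two Gaussian projections and two complements achieve this, and the order of $j$ is optimal for $N^{-0.49}\leq\delta\leq\delta_0$. Without oversampling, the same projection gives binary features with an explicit kernel.

We have not optimised the constants or run experiments. Our proofs use exact Gaussian identities, and we do not know whether structured projections admit the same additive oversampling.

## A Proof of Prop. 1

Fix the integer $r\geq2$. Call a random symmetric matrix $\Delta$ *$\eta$-small* if $\|x^\top\Delta x\|_{L^r}\leq\eta$ for every fixed unit vector $x$. For $A\succeq0$, write $\tau_r(A)=\frac1r\sum_{i>r}\lambda_i(A)$. We repeatedly use Markov's inequality in the form $\mathbb P(|\xi|>e\|\xi\|_{L^r})\leq e^{-r}$.

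**Lemma 9.** *Let $\Delta$ be $\eta$-small and let $A\succeq0$ be fixed. Then $\|\operatorname{tr}(A\Delta)\|_{L^r}\leq\eta\operatorname{tr}A$. Moreover, with probability at least $1-e^{-r}$,*

$$
\pm A^{1/2}\Delta A^{1/2}\preceq C\eta\,\big(A+\tau_r(A)I\big).
$$

*Proof.* The first claim is Minkowski's inequality in an eigenbasis of $A$.

The unit sphere of a fixed subspace of dimension at most $2r$ has a $1/4$-net of at most $9^{2r}$ points. The norm of the compression of $\Delta$ to this subspace is at most twice the maximum of $|x^\top\Delta x|$ over the net. Its $L^r$ norm is thus at most $162\eta$.

Let $A_0=A(A+\tau_r(A)I)^{-1}$, or the projector onto the range of $A$ if $\tau_r(A)=0$. Then $\|A_0\|\leq1$ and $\operatorname{tr}A_0\leq2r$. Group the ordered eigenvectors of $A_0$ into consecutive blocks of size $r$, with projectors $\Pi_a$ and largest eigenvalues $\alpha_a$. Each $\alpha_{a+1}$ is at most the mean eigenvalue of block $a$, so $\sum_a\alpha_a\leq3$. Since

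$$
\|A_0^{1/2}\Delta A_0^{1/2}\|^2\leq\sum_{a,b}\alpha_a\alpha_b\|\Pi_a\Delta\Pi_b\|^2,
$$

Minkowski's inequality in $L^{r/2}$ bounds the $L^r$ norm of $\|A_0^{1/2}\Delta A_0^{1/2}\|$ by $486\eta$. Apply Markov's inequality and multiply on both sides by $(A+\tau_r(A)I)^{1/2}$. ∎

*Proof of Prop. 1.* We may assume $D>0$. We use the notation of (2), and $\mathbb E_H$ denotes expectation over $H$ alone.

*(a) Two descriptions of one matrix.* Define

$$
\Gamma=S(Y^\top Y)^{-1}S,\qquad K=H\Gamma H^\top .
$$

The matrix $K$ is the lower right block of the projector onto the range of $OY$. Hence $0\preceq K\preceq I$, its eigenvalues are the $s_i'$ up to zeros, and $D'=\operatorname{tr}K\leq j$.

The first description uses only that $Y$ is Gaussian:

$$
j\Gamma=\Sigma+S\Delta_1S,\qquad \Delta_1=j(Y^\top Y)^{-1}-I.\tag{6}
$$

The second isolates the dependence on $H$. Let $B=SY_1^{-1}$, which is independent of $H$. From $Y^\top Y=Y_1^\top Y_1+SH^\top HS$, we get

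$$
\Gamma=B(I+B^\top H^\top HB)^{-1}B^\top .\tag{7}
$$

By the polar decomposition, $B$ may be replaced by $(BB^\top)^{1/2}$ in (7). Set

$$
F=jBB^\top(I+jBB^\top)^{-1},\qquad \Delta_0=\tfrac1jH^\top H-I,\qquad \Xi=F^{1/2}\Delta_0F^{1/2}.
$$

The matrix inverted in (7) then factors as $(I+jBB^\top)^{1/2}(I+\Xi)(I+jBB^\top)^{1/2}$. Thus $I+\Xi\succ0$ and, for $i\leq k$,

$$
j\Gamma=F^{1/2}(I+\Xi)^{-1}F^{1/2},\qquad s_i'=\lambda_i\big((I+\Xi)^{-1/2}(F+\Xi)(I+\Xi)^{-1/2}\big).\tag{8}
$$

The second identity holds because $MM^\top$ and $M^\top M$ have the same non-zero eigenvalues, here for $M=j^{-1/2}HF^{1/2}(I+\Xi)^{-1/2}$.

Since $(I+\Xi)^{-1}\succeq I-\Xi$ and $\mathbb E_H\Xi=0$, comparing (6) with (8) gives

$$
F\preceq\mathbb E_H[j\Gamma]=\Sigma+S\Delta_2S,\qquad \Delta_2=\mathbb E_H\Delta_1 .\tag{9}
$$

The matrices $\Delta_0,\Delta_1,\Delta_2$ are all $\eta$-small with $\eta=C\sqrt{r/j}$. For $\Delta_0$, this follows from the standard bound $\|\chi_q^2-q\|_{L^p}\leq C\sqrt{pq}$ for $p\leq q$. For $\Delta_1$, (3) and the Cauchy–Schwarz inequality give

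$$
\|x^\top\Delta_1x\|_{L^r}\leq\|\chi^2_{j+1}-j\|_{L^{2r}}\,\|1/\chi^2_{j+1}\|_{L^{2r}}\leq\frac{C\sqrt{rj}}{j+1-4r},
$$

where we used $\mathbb E(\chi_q^2)^{-p}=\prod_{l=1}^p(q-2l)^{-1}$. For $\Delta_2$, it follows because conditional expectation contracts $L^r$. By the assumption on $j$, we may take $\eta$ to be an arbitrarily small constant multiple of $\delta$.

*(b) The conditional mean of $D'$.* Put $\mu=\mathbb E_HD'$ and $\tilde D=D/(1+D/j)$. For fixed $B$, (7) shows that $\Gamma$ is a bounded smooth function of $H$, with

$$
d\Gamma=-\Gamma(dH^\top H+H^\top dH)\Gamma .
$$

Hence the derivative of $(H\Gamma)_{la}$ with respect to $H_{la}$ is $\Gamma_{aa}-(H\Gamma)_{la}^2-K_{ll}\Gamma_{aa}$. Gaussian integration by parts in $D'=\sum_{l,a}H_{la}(H\Gamma)_{la}$ yields

$$
\mu=\mathbb E_H\big[(j-D')\operatorname{tr}\Gamma-\|H\Gamma\|_F^2\big].\tag{10}
$$

We also have

$$
\|H\Gamma\|_F^2\leq\|K\|\operatorname{tr}\Gamma\leq\min(1,D')\operatorname{tr}\Gamma .\tag{11}
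$$

By (6) and Lem. 9, $\operatorname{tr}\Gamma=(1+\zeta)D/j$ with $\|\zeta\|_{L^r}\leq\eta$. Inserting this in (10), and using (11) and $0\leq D'\leq j$, gives

$$
|(1+D/j)\mu-D|\leq D\,\mathbb E_H|\zeta|+\frac Dj\,(1+\mathbb E_H|\zeta|).
$$

Therefore $\|\mu-\tilde D\|_{L^r}\leq(2\eta+1/j)\tilde D$.

*(c) The fluctuations of $D'$.* Suppose first that $D\geq j$, so that $\tilde D\geq j/2$. By (7),

$$
D'=k-\operatorname{tr}(I+B^\top H^\top HB)^{-1}.
$$

The Sherman–Morrison formula shows that setting one row of $H$ to zero lowers $D'$ by an amount in $[0,1]$. McDiarmid's inequality, applied conditionally on $B$, then gives $|D'-\mu|\leq\sqrt{rj}\leq C\eta\tilde D$ with probability at least $1-2e^{-2r}$.

Suppose now that $D<j$, so that $\tilde D\geq D/2$. We have $\nabla_HD'=2(I-K)H\Gamma$, and (11) gives $\|\nabla_HD'\|_F^2\leq4D'\operatorname{tr}\Gamma$. Pisier's inequality (1986) states that a smooth function $f$ of a Gaussian vector satisfies

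$$
\|f-\mathbb Ef\|_{L^r}\leq C\sqrt r\,\big\|\,\|\nabla f\|\,\big\|_{L^r}.
$$

Apply it conditionally on $B$, then use the Cauchy–Schwarz inequality and (b). The finite number $w=\|D'-\mu\|_{L^r}$ satisfies

$$
w^2\leq Cr\,\|D'\|_{L^r}\|\operatorname{tr}\Gamma\|_{L^r}\leq C\,\frac rj\,(w+2D)D .
$$

Hence $w\leq C\eta\tilde D$.

In both cases, combining with (b) gives $D'=(1\pm C\eta)\tilde D$ with probability at least $1-Ce^{-r}$. This is the second estimate of the proposition. In particular, $D'\leq2D$ on this event.

*(d) The individual angles.* Write $\tau=\tau_r=\tau_r(\Sigma)$, and let $\Pi$ project onto the coordinates of index greater than $r$. By Ky Fan's principle, $r\tau_r(A)\leq\operatorname{tr}(\Pi A)$ for every $A\succeq0$.

With $\epsilon=C\eta\leq1/100$, the following hold with probability at least $1-4e^{-r}$:

$$
\begin{aligned}
\pm(j\Gamma-\Sigma)&\preceq\epsilon(\Sigma+\tau I), &\operatorname{tr}(\Pi F)&\leq2r\tau,\\
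\pm\,\Xi&\preceq\epsilon(F+2\tau I), &\operatorname{tr}\big(\Pi(F+\Xi)\big)&\leq4r\tau .
\end{aligned}\tag{12}
$$

The first line follows from Lem. 9 applied to $\Delta_1$ in (6) and to $\Delta_2$ in (9). It implies $\tau_r(F)\leq2\tau$. The second line then follows from Lem. 9 applied to $\Delta_0$ conditionally on $F$, with $A=F$ and with $A=F^{1/2}\Pi F^{1/2}$.

If $\epsilon\tau>1/8$, then $|s_i'-s_i|\leq1\leq8\epsilon\tau$. Also $\tau\geq1$, so

$$
r\tau_r'\leq D'\leq2D\leq2r(1+\tau)\leq4r\tau .
$$

If $\epsilon\tau\leq1/8$, then $F\preceq I$ gives $\xi:=\|\Xi\|\leq\epsilon(1+2\tau)\leq1/2$. Apply the min–max principle to (8) and (12), and recall that $\lambda_i(F)\leq1$ and $s_i'\leq1$. For $i\leq k$,

$$
\begin{aligned}
|\lambda_i(j\Gamma)-s_i|&\leq\epsilon(s_i+\tau),\\
|\lambda_i(j\Gamma)-\lambda_i(F)|&\leq2\xi\lambda_i(F)\leq4\epsilon(\lambda_i(F)+\tau),\\
|\lambda_i(F+\Xi)-\lambda_i(F)|&\leq2\epsilon(\lambda_i(F)+\tau),\\
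|\lambda_i(F+\Xi)-s_i'|&\leq\xi s_i'\leq2\epsilon(s_i'+\tau).
\end{aligned}
$$

After adding $\tau$ to each term, consecutive members of the list $s_i,\ \lambda_i(j\Gamma),\ \lambda_i(F),\ \lambda_i(F+\Xi),\ s_i'$ agree up to a factor $1+O(\epsilon)$. Thus $|s_i'-s_i|\leq C\epsilon(s_i+\tau)$. Finally, $s_i'\leq2\lambda_i(F+\Xi)$, so the last inequality in (12) gives $\tau_r'\leq8\tau$. ∎

## B Proof of Prop. 4

We use the following form of Alon and Klartag (2017, Cor. 2.1). If $N^{-0.49}\leq\epsilon\leq0.1$, there are points $p_1,\dots,p_N$ in the unit ball of $\mathbb R^N$ whose squared distances cannot be reproduced in $\mathbb R^\ell$ with additive error $\epsilon$, unless $\ell\geq c\epsilon^{-2}\log N$. We take these points for $\epsilon=C_1\delta$, where $C_1\geq1$ is the absolute constant obtained in step (d). Throughout, $\delta_0$ is sufficiently small.

*(a) The dataset.* Put $p_0=0$, and define the unit vectors

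$$
x_a=\Big(\tfrac14p_a,\ \sqrt{1-\|p_a\|^2/16},\ 0,\ 0\Big)\in\mathbb R^{N+3},\qquad 0\leq a\leq N .
$$

Let $f,f'$ be the last two coordinate vectors. We call $f,f',x_0,\dots,x_N$ the *labels*.

On $\mathbb R^{N+3}\oplus\mathbb R^{N+3}$, consider the projectors

$$
P_*=I\oplus0,\qquad P(x,y)=(I-xx^\top)\oplus yy^\top .
$$

The dataset consists of $P_*$ and of the two families $\{P(f,x)\}$ and $\{P(x,f)\}$, where $x$ runs over the labels. The families have the member $P(f,f)$ in common.

Each member makes one non-zero angle with $P_*$, equal to $\pi/2$. Two members of one family, with labels $x,x'$, have at most one non-zero angle, with $s_1=1-\langle x,x'\rangle^2$. The members $P(f,f')$ and $P(f',f)$ make two right angles, so their kernel $\kappa^\circ_1$ equals $1/4$. Hats now refer to images under the given map.

*(b) The kernels detect a single angle.* Consider a pair with $s_2=0$, and let $\sigma_l$ be the elementary symmetric polynomials of the $\hat s_i$. The hypothesis gives

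$$
\prod_i(1+\hat s_i)=1+s_1+O(\delta),\qquad \prod_i(1-\hat s_i)=1-s_1+O(\delta).
$$

Adding shows that $\sigma_2+\sigma_4+\dots=O(\delta)$. Since $\sigma_{l+1}\leq\sigma_1\sigma_l$ and $\sigma_1=O(1)$, also $\sigma_3+\sigma_5+\dots=O(\delta)$. Subtracting the two identities, and using $\sigma_1(\sigma_1-\hat s_1)\leq2\sigma_2$, we obtain

$$
\hat D=s_1+O(\delta),\qquad \hat D\sum_{i\geq2}\hat s_i=O(\delta).\tag{13}
$$

In particular, if $s_1=1$, then $\hat s_1=1-O(\delta)$ and $\sum_{i\geq2}\hat s_i=O(\delta)$.

Apply this to $P_*$ and a member $P$ of either family. Principal bases provide unit vectors $v\in\hat{\mathcal P}_*$ and $u\perp\hat{\mathcal P}_*$, depending on $P$, such that

$$
\|\hat P-(\hat P_*+uu^\top-vv^\top)\|_F=O(\sqrt\delta).\tag{14}
$$

*(c) The two families have opposite types.* Take two members of one family with orthogonal labels. Let $\alpha$ be the sine of the angle between their vectors $u$, and $\beta$ that between their vectors $v$. By (14), the difference of their images is within $O(\sqrt\delta)$ of a matrix with singular values $\alpha,\alpha,\beta,\beta,0,\dots$. Comparing with (13), one of $\alpha,\beta$ is $O(\sqrt\delta)$ and the other is $1-O(\sqrt\delta)$. We say that the members *share $u$* if $\alpha$ is the small one, and *share $v$* otherwise.

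Suppose that the members labelled $f$ and $f'$ share $v$. Their vectors $u$ are then far apart, so no other member of the family can share $u$ with both. Every other member thus shares $v$ with one of them, and the whole family has a common line $\mathbb Rv$ up to $O(\sqrt\delta)$. The same argument applies with $u$ and $v$ exchanged.

The two families cannot have the same type. Otherwise, since both contain $P(f,f)$, the images of $P(f,f')$ and $P(f',f)$ would differ by a matrix within Frobenius distance $O(\sqrt\delta)$ of a matrix of rank at most two. This would give $\sum_{i\geq2}\hat s_i=O(\delta)$ and $\hat\kappa^\circ_1\geq1/2-O(\delta)$, whereas $\kappa^\circ_1=1/4$.

*(d) Extracting a Euclidean embedding.* Consider the family with a common $v$. Let $W=\hat P_*-vv^\top$, a projector of rank $k'-1$ with range $\mathcal W$. Let $\hat P_a$ be the image of the member labelled $x_a$. By (14), $\|(I-\hat P_a)W\|_F^2=O(\delta)$.

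Counting dimensions, there is a unit vector $y_a\in\hat{\mathcal P}_a\cap\mathcal W^\perp$. The projector $W_a=\hat P_a-y_ay_a^\top$ has rank $k'-1$ and satisfies

$$
\|W_a-W\|_F^2=2\|(I-\hat P_a)W\|_F^2=O(\delta).
$$

Hence $\operatorname{tr}(W_aW_b)=k'-1-O(\delta)$ and $\|W_ay_b\|^2=\|(W_a-W)y_b\|^2=O(\delta)$. Expanding $\hat D=k'-\operatorname{tr}(\hat P_a\hat P_b)$ and using (13), we find

$$
\langle y_a,y_b\rangle^2=\langle x_a,x_b\rangle^2+O(\delta).
$$

Choose the signs so that $\langle y_a,y_0\rangle>0$. Each $y_a$ then makes an angle less than $\pi/4$ with $y_0$, so all the $\langle y_a,y_b\rangle$ are positive. Since $\langle x_a,x_b\rangle\geq7/8$, taking square roots gives $\langle y_a,y_b\rangle=\langle x_a,x_b\rangle+O(\delta)$.

The vectors $q_a=4(y_a-\langle y_a,y_0\rangle y_0)\in\mathcal W^\perp$ therefore satisfy $\langle q_a,q_b\rangle=\langle p_a,p_b\rangle+O(\delta)$. They reproduce the squared distances of the $p_a$ with error at most $C_1\delta$, where $C_1$ does not depend on the points. It follows that

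$$
n'-k'+1=\dim\mathcal W^\perp\geq c\,\delta^{-2}\log N .
$$

Replacing all images by their complements preserves both kernels and exchanges the roles of $u$ and $v$. The same argument, applied to the other family, gives $k'+1\geq c\,\delta^{-2}\log N$. For small $\delta_0$, the additive ones are absorbed by decreasing $c$. ∎
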